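# Variation of Boolean functions with respect to Gaussian units of arbitrary centers and widths

Claude

*Autonomous unpublished manuscript*

**Keywords:** Shallow networks; Model complexity; Variational norm; Gaussian radial units; Boolean functions of low degree

## Abstract

The smallest $\ell_1$-norm of output weights with which a shallow network of spherical Gaussian units and a linear output can exactly represent $f:\{0,1\}^d\to\{-1,1\}$ is estimated for every such $f$. Each unit may have its own center in $\mathbb R^d$ and its own width. The norm is proven to be polynomially equivalent to a combinatorial quantity, which measures the cost of writing $f$ as a Boolean function of low degree with a list of exceptional points. In particular, the norm is polynomial in $d$ if and only if $f$ agrees, outside polynomially many points, with a Boolean function of boundedly many variables. In that case it has order $d^{k/2}+s$, where $k$ is the degree of the latter function and $s$ is the number of exceptions. It is also shown that allowing a uniform error of $1/2$ reduces the norm at most quasi-polynomially.

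## 1. Introduction

Networks with one hidden layer of Gaussian units are a standard model of neurocomputing. They are universal approximators [1], and on a finite domain they represent every function exactly. Universality says nothing about the cost of a representation. One measure of this cost is the *variation* of a function with respect to a dictionary of units, due to Barron [2] and Kůrková [3]. If it is large, then every representing network has many units or large output weights.

Bengio et al. [4] proved that classifying $\{0,1\}^d$ by parity takes exponentially many Gaussians of a common width centered in $\{0,1\}^d$. Kůrková and Sanguineti [5] studied variation with respect to the same dictionary. They obtained an exponential lower bound for the parity [5, Theorem 4.1]. For a fixed and sufficiently small width, they obtained one for *every* $\{-1,1\}$-valued function [5, Theorem 4.2]. They also observed that variation depends strongly on the admissible centers. The subsequent lower bounds in [6,7] concentrate on perceptrons.

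The bound for every function holds even for constants, so it reflects the restrictions on the dictionary. This leaves the question of how much of it survives when the restrictions are removed. Which Boolean functions remain expensive if each unit may choose its center and its width, and how expensive are they?

Partial information comes from kernel regression. Ghorbani et al. [8] and Donhauser et al. [9] showed that, under suitable assumptions, rotationally invariant kernels learn only polynomials of bounded degree from polynomially many samples. Decompositions of interpolants into a simple part and a spiky part are surveyed in [10]. These results concern particular estimators and mean-square errors. Neither mean-square errors nor the correlation bound used in [5] detect changes on a tiny fraction of the domain.

Here we answer the question for spherical Gaussians and a linear output. For $f:\{0,1\}^d\to\{-1,1\}$, put

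$$
\Lambda(f):=\min_{g:\{0,1\}^d\to\{-1,1\}}\ \max\Big\{\binom{d}{\le \deg g}^{1/2},\ \operatorname{dist}(f,g)\Big\}.
$$

Here $\deg g$ is the degree of $g$ as a real multilinear polynomial, $\binom d{\le k}:=\sum_{i\le k}\binom di$, and $\operatorname{dist}(f,g)$ is the number of points where $f\ne g$. We prove that the variation of every $f$ lies between $c\Lambda(f)^c$ and $3\Lambda(f)^7$, for an absolute constant $c>0$. When $\Lambda(f)$ tends to infinity and is $2^{o(d)}$, the variation is $\Lambda(f)^{1+o(1)}$. When $\Lambda(f)$ is bounded by a fixed polynomial in $d$, the two agree up to a constant factor.

Thus one construction is nearly optimal for all functions of subexponential variation: wide units compute a Boolean function of low degree, and narrow units correct it point by point. Within this range, even a highly regular set of exceptions gives almost no saving. We also prove that if a network with output weights of $\ell_1$-norm $V$ approximates $f$ uniformly within $1/2$, then the variation of $f$ is at most $d^{O(\ln^2(20V))}$.

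The characterization is of the same kind as the theorem of Green and Sanders [11] on Boolean functions of small variation with respect to parities. One step of our proof is an elementary substitute for the Kindler–Safra theorem [12,13]. The result on approximation is an analogue of a theorem of Chattopadhyay et al. [14] for the dictionary of monomials. Like theirs, it uses the relation between degree and approximate degree on subcubes.

Section 2 fixes notation and estimates differences of Gaussians. Section 3 treats functions of low degree, and Section 4 determines the cost of exceptional points. The characterization is proven in Section 5. Section 6 deals with uniform approximation, and Section 7 discusses the scope of the results.

## 2. Preliminaries

Let $\mathcal B_d$ be the set of functions $\{0,1\}^d\to\{-1,1\}$, which we call *Boolean*. Our dictionary is

$$
G_d:=\{e^{-a\|\cdot-u\|^2}:\{0,1\}^d\to\mathbb R\mid a>0,\ u\in\mathbb R^d\}.
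$$

As in [5], $u$ is the *center* of a unit and $1/a$ is its *width*. A *network* is a finite sum $\sum_j w_j\gamma_j$ with $\gamma_j\in G_d$, and its *weight* is $\sum_j|w_j|$.

The *variation* $\|\cdot\|_{G_d}$ is the Minkowski functional of the closed convex hull of $G_d\cup-G_d$. The closure of $G_d$ contains the constant $1$ and the indicator of every point. Hence $G_d$ spans all real functions on $\{0,1\}^d$, and $\|h\|_{G_d}$ is the infimum of the weights of networks representing $h$. Moreover,

$$
\max_x|h(x)|\le\|h\|_{G_d}\le\sum_x|h(x)|. \tag{1}
$$

A nonzero function of degree at most $k$ on $\{0,1\}^d$ is nonzero at no fewer than $2^{d-k}$ points (see, e.g., [15]). We write $M_k:=\binom d{\le k}^{1/2}$ and use the standard estimates

$$
M_k^2\ge\max\{2^k,(d/k)^k\}\quad(1\le k\le d),\qquad \binom d{\le R}\le(ed/R)^R\quad(0<R\le d).
$$

The last bound is increasing in $R$.

A *subcube* $Q$ with *free set* $S\subseteq\{1,\dots,d\}$ is obtained by fixing the coordinates outside $S$. Its dimension is $|S|$, and its codimension is the number of fixed coordinates. For a real function $h$, let

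$$
D_Qh:=\sum_{x\in Q}(-1)^{\sum_{i\in S}(1-x_i)}h(x).
$$

This is the coefficient of $\prod_{i\in S}x_i$ in the restriction of $h$ to $Q$. It vanishes exactly when that restriction is zero or has degree less than $|S|$. It is an integer when $h$ is integer-valued.

For a family $\mathcal Q$ of subcubes, put $N_{\mathcal Q}(h):=\sum_{Q\in\mathcal Q}|D_Qh|$. Since $N_{\mathcal Q}$ is a seminorm,

$$
N_{\mathcal Q}(h)\le\|h\|_{G_d}\,\sup_{\gamma\in G_d}N_{\mathcal Q}(\gamma). \tag{2}
$$

We estimate the supremum in terms of

$$
\Delta(a):=\sup_{t\in\mathbb R}\big|e^{-at^2}-e^{-a(1-t)^2}\big|,\qquad
\Sigma(a):=\sup_{t\in\mathbb R}\big(e^{-at^2}+e^{-a(1-t)^2}\big).
$$

Note that $\Delta(a)\le1\le\Sigma(a)$.

**Proposition 2.1.** *Let $\gamma\in G_d$ have width $1/a$.*

(i) *For every subcube $Q$, $\ |D_Q\gamma|\le\min\{\Delta(a)^{\dim Q},\ \max_Q\gamma\}$.*

(ii) *If $\mathcal Q$ consists of disjoint subcubes of dimension at least $m$, then $N_{\mathcal Q}(\gamma)\le\Delta(a)^m\,\Sigma(a)^{d-m}$.*

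**Proof.** Write $\gamma(x)=\prod_i\varphi_i(x_i)$, where $\varphi_i(z)=e^{-a(z-u_i)^2}$. If $Q$ has free set $S$ and fixed coordinates $y_i$, then

$$
|D_Q\gamma|=\prod_{i\in S}|\varphi_i(1)-\varphi_i(0)|\prod_{i\notin S}\varphi_i(y_i).
$$

As $0<\varphi_i\le1$, this gives (i). Let $\pi$ be the probability measure on $\{0,1\}^d$ proportional to $\gamma$. The second product equals $\pi(Q)\prod_{i\notin S}(\varphi_i(0)+\varphi_i(1))$. So $|D_Q\gamma|\le\pi(Q)\Delta(a)^m\Sigma(a)^{d-m}$ for $Q\in\mathcal Q$. Summing over $\mathcal Q$ gives (ii). □

**Proposition 2.2.** *Let $a>0$, $b:=\min\{a,1\}$, and $\rho:=e^{-a}$. Then*

(i) $\Delta(a)\le\sqrt b$ *and* $\Sigma(a)\le2e^{-b/10}$;

(ii) $\Delta(a)\le e^{-\rho/2}$, *and if $a\ge16$, then* $\Sigma(a)\le e^{3\rho}$.

**Proof.** By symmetry, assume $t\le1/2$. Put $\alpha:=e^{-at^2}$ and $\beta:=e^{-a(1-t)^2}$, so that $\beta=\alpha\rho e^{2at}\le\alpha$.

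(i) The function $e^{-at^2}$ has Lipschitz constant $\sqrt{2a/e}$, which gives the bound on $\Delta$. Also $\alpha+\beta\le1+e^{-b/4}\le2-b/5\le2e^{-b/10}$.

(ii) Using $1+z\le e^z$ twice, and then $a\rho\le1/e$, we get

$$
\alpha-\beta\le\exp(-at^2-\rho e^{2at})\le\exp(-at^2-\rho-2a\rho t)\le\exp(-\rho+a\rho^2)\le e^{-\rho/2}.
$$

Similarly, $\alpha+\beta\le\exp(-at^2+\rho e^{2at})$. Let $a\ge16$. For $t\le1/(2a)$, the exponent is at most $e\rho$. For $1/(2a)\le t\le1/4$, it is at most $-1/(4a)+e^{-a/2}\le0$. For $1/4\le t\le1/2$, it is at most $-a/16+1\le0$. □

By (i), a unit of width $1/a$ has mean value at most $e^{-bd/10}$ on the cube. So for each fixed width, and for arbitrary centers, all Boolean functions need exponential weight. Polynomial weight becomes possible only when widths may grow with $d$.

## 3. Functions of low degree

In this section, we determine the variation of a Boolean function of degree $k$ up to a factor $2^{O(k)}$. The lower bound persists when the function is changed on a small part of the cube.

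**Theorem 3.1.** *Let $g\in\mathcal B_d$ have degree $k\ge1$.*

(i) *The function $g$ is represented by a network with at most $8^k$ units and weight at most $7^k(d/k)^{k/2}$.*

(ii) *Every $f\in\mathcal B_d$ with $\operatorname{dist}(f,g)\le2^{d-k-1}$ satisfies $\|f\|_{G_d}\ge2^{-k}(d/k)^{k/2}$.*

**Proof.** (i) Put $a:=k/d$ and $v:=a^{-1/2}$. For $z\in\{0,1\}$,

$$
1=e^{a/4}e^{-a(z-1/2)^2},\qquad
(-1)^z=\frac{e^{1+a/4}}{2\sinh\sqrt a}\Big(e^{-a(z-1/2+v)^2}-e^{-a(z-1/2-v)^2}\Big).
$$

Let $p_S(x):=\prod_{i\in S}(-1)^{x_i}$, where $|S|\le k$. Use the second identity for the coordinates in $S$ and the first for the others, and expand the product. This represents $p_S$ by at most $2^k$ units of width $1/a$, with weight at most

$$
e^{ad/4}(e/\sqrt a)^k=e^{5k/4}(d/k)^{k/2}. \tag{3}
$$

The multilinear coefficients of $g$ are integers. Substituting $x_i=(1-(-1)^{x_i})/2$ gives $g=\sum_{|S|\le k}c_Sp_S$ with $c_S\in2^{-k}\mathbb Z$. By Parseval's identity, $\sum c_S^2=1$. We recover the well-known facts that at most $4^k$ coefficients are nonzero and that $\sum|c_S|\le2^k$. As $2e^{5/4}<7$, statement (i) follows.

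(ii) Let $S$ be the set of variables of a monomial of degree $k$ in $g$. Let $\mathcal Q$ consist of the $2^{d-k}$ subcubes with free set $S$. For all of them, $D_Qg$ is the same nonzero even integer. On at least half of them $f=g$, so $N_{\mathcal Q}(f)\ge2^{d-k}$.

By Propositions 2.1(ii) and 2.2(i), for every $\gamma\in G_d$ there is $b\in(0,1]$ such that

$$
2^{k-d}N_{\mathcal Q}(\gamma)\le b^{k/2}e^{-b(d-k)/10}\le e^{k/10}b^{k/2}e^{-bd/10}
\le e^{k/10}\Big(\frac{5k}{ed}\Big)^{k/2}\le2^k(k/d)^{k/2}.
$$

Now apply (2). □

## 4. The cost of exceptional points

By (1), changing a Boolean function at $s$ points adds at most $2s$ to its variation. In this section, we show that for $s=2^{o(d)}$ this is nearly optimal, wherever the points lie.

The idea is to find many disjoint subcubes of large dimension on which the exceptions have nonzero alternating sums. Cancellation is the obstacle: if the exceptions fill a subcube, their alternating sum vanishes on every subcube sharing a free coordinate with it. We therefore choose the free coordinates adaptively.

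**Proposition 4.1.** *Let $\lambda\ge20$, and let $h:\{0,1\}^d\to\mathbb R$ be nonzero at exactly $s\ge1$ points, where $\ln(2s)\le de^{-\lambda}$. Then there is a family $\mathcal Q$ of disjoint subcubes of dimension at least $6d/7$ such that $D_Qh\ne0$ for all $Q\in\mathcal Q$ and*

$$
e^{-17}s^{1-17/\lambda}\le\operatorname{card}\mathcal Q\le s.
$$

**Proof.** Put

$$
t:=1+\frac{\ln s}{\lambda},\qquad p:=\frac td,\qquad\varepsilon:=\frac{12}{\lambda},\qquad\theta:=p^{1-\varepsilon}+(1-p)^{1-\varepsilon}.
$$

The hypothesis gives $1/d\le e^{-\lambda}/\ln2$ and $(\ln s)/d\le e^{-\lambda}$. Hence $p\le2e^{-\lambda}\le e^{-\lambda/2}$, and so $p^{-\varepsilon}\ge e^6>401$. Consequently,

$$
\theta\ge1+400p\ge e^{200p}.
$$

We claim that for every function $\psi$ on $\{0,1\}^n$ with support of size $\sigma$, there is a family $\mathcal P$ of disjoint subcubes with $D_Q\psi\ne0$ for all $Q\in\mathcal P$ and

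$$
\sum_{Q\in\mathcal P}\theta^{-\operatorname{codim}Q}\ge(1-2p)^n\sigma^{1-\varepsilon}. \tag{4}
$$

We use induction on $n$. The cases $n=0$ and $\sigma=0$ are immediate. Let $\psi_0,\psi_1$ be the restrictions of $\psi$ to $x_n=0$ and $x_n=1$, with supports of sizes $\sigma_0,\sigma_1$.

Suppose that $\min\{\sigma_0,\sigma_1\}\le p\sigma$. Then the support of $\psi_1-\psi_0$ has size at least $|\sigma_1-\sigma_0|\ge(1-2p)\sigma$. Take the family for $\psi_1-\psi_0$ and replace each member $Q$ by $Q\times\{0,1\}$. Codimensions do not change, and $D_{Q\times\{0,1\}}\psi=D_Q(\psi_1-\psi_0)\neq0$. Since $(1-2p)^{1-\varepsilon}\ge1-2p$, we obtain (4).

Otherwise, $\sigma_0/\sigma\in[p,1-p]$, and concavity gives $\sigma_0^{1-\varepsilon}+\sigma_1^{1-\varepsilon}\ge\theta\sigma^{1-\varepsilon}$. Take the families for $\psi_0$ and $\psi_1$, each in its own half of the cube. All codimensions increase by one, and (4) follows again. This proves the claim.

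Apply the claim to $h$. The members of $\mathcal P$ are disjoint and meet the support of $h$, so there are at most $s$ of them. The right-hand side of (4) is at least $e^{-4pd}s^{1-\varepsilon}\ge se^{-16t}$. Members of codimension greater than $d/7$ contribute at most $s\theta^{-d/7}\le se^{-28t}$ to the left-hand side. Each other member contributes at most $1$. As $t\ge1$, the number of these other members is at least

$$
s(e^{-16t}-e^{-28t})\ge se^{-17t}=e^{-17}s^{1-17/\lambda}.
$$

They form the family $\mathcal Q$. □

**Theorem 4.2.** *Let $\lambda\ge20$, and let $h:\{0,1\}^d\to\mathbb Z$ be nonzero at exactly $s\ge1$ points, where $\ln(2s)\le de^{-\lambda}$. Then for every real function $g$ of degree less than $6d/7$,*

$$
\|g+h\|_{G_d}\ge e^{-17}s^{1-17/\lambda}.
$$

**Proof.** Take $\mathcal Q$ from Proposition 4.1. For $Q\in\mathcal Q$, we have $D_Qg=0$, while $D_Qh$ is a nonzero integer. So $N_{\mathcal Q}(g+h)\ge\operatorname{card}\mathcal Q$. By (2), it suffices to show that $N_{\mathcal Q}(\gamma)\le1$ for every $\gamma\in G_d$.

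Let $\gamma$ have width $1/a$, and put $\rho:=e^{-a}$. If $a\ge16$, then Propositions 2.1(ii) and 2.2(ii) give

$$
N_{\mathcal Q}(\gamma)\le\exp\Big(-\frac\rho2\cdot\frac{6d}7+3\rho\cdot\frac d7\Big)=1.
$$

If $a<16$, then Propositions 2.1(i) and 2.2(ii) give

$$
N_{\mathcal Q}(\gamma)\le s\,\Delta(a)^{6d/7}\le\exp\big(e^{-20}d-\tfrac37e^{-16}d\big)\le1.\qquad\square
$$

For example, consider the signum perceptron equal to $1$ exactly on a Hamming ball of radius $r$, where $1\le r=o(d)$. By Theorem 4.2 and (1), its variation is $\binom d{\le r}^{1+o(1)}$, although it is a radial function. The correlation bound [5, Theorem 3.3] gives only $1+o(1)$ here, because the function is nearly constant.

## 5. Variation of arbitrary Boolean functions

In this section, we show that every Boolean function of small variation is a Boolean function of low degree with few exceptions. The preceding two sections then give its variation.

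We first separate wide units from narrow ones. Consider a network $\sum_jw_j\gamma_j$ with widths $1/a_j$ and weight $V\ge1/2$. Put $L:=\ln(20V)$, so that $Ve^{-L}=1/20$, and fix $R>0$.

- The *core* of the $j$-th unit is $A_j:=\{x\in\{0,1\}^d\mid\gamma_j(x)>e^{-L}\}$.
- The unit is *narrow* if $a_j>4L/R$, and *wide* otherwise.
- A subcube is *crowded* if the sum of $|w_j|$ over the narrow units whose cores meet it exceeds $1/20$.

The next proposition passes from low degree on uncrowded subcubes to low degree on almost the whole cube.

**Proposition 5.1.** *In this setting, let $m$ be a positive integer with $\max\{m,L\}\le R\le d/100$. Let $f\in\mathcal B_d$ satisfy $D_Qf=0$ for every uncrowded subcube $Q$ of dimension $m$. Then there is $g\in\mathcal B_d$ with*

$$
\deg g<m\qquad\text{and}\qquad\operatorname{dist}(f,g)\le(ed/R)^{3R}\le2^{d/4}.
$$

**Proof.** The core $A_j$ lies in a Euclidean ball of radius $\sqrt{L/a_j}$. If the unit is narrow, any two points of $A_j$ therefore differ in fewer than $R$ coordinates, and so $\operatorname{card}A_j\le\binom d{\le R}$. The $2^{d-m}$ subcubes with a given free set of size $m$ are disjoint. By Markov's inequality, at most $20V\binom d{\le R}=e^L\binom d{\le R}$ of them are crowded.

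For $y\in\{0,1\}^d$, expand $f$ in the monomials $\prod_{i\in T}(x_i-y_i)$. Let $g_y$ be the sum of the terms with $|T|<m$. Group the remaining terms according to the set $S$ of the $m$ largest elements of $T$. This gives

$$
f(x)-g_y(x)=\sum_{|S|=m}\big(D_{Q(S,x,y)}f\big)\prod_{i\in S}(x_i-y_i).
$$

Here $Q(S,x,y)$ has free set $S$, and a coordinate $i\notin S$ is fixed to $x_i$ if $i<\min S$ and to $y_i$ otherwise.

Let $x,y$ be independent and uniform. Then $Q(S,x,y)$ is uniform among the subcubes with free set $S$. Unless one of these $\binom dm$ subcubes is crowded, $f(x)=g_y(x)$. So for some $y$, the function $g:=g_y$ satisfies

$$
\operatorname{dist}(f,g)\le\binom dm\,2^me^L\binom d{\le R}\le(ed/R)^{3R}\le(100e)^{3d/100}\le2^{d/4}.
$$

The second inequality uses $2^me^L\le(2e)^R\le(ed/R)^R$.

Finally, $g^2-1$ has degree at most $2m\le d/50$ and vanishes outside at most $2^{d/4}<2^{d-2m}$ points. Hence it vanishes identically, and $g\in\mathcal B_d$. □

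We now prove the main result.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that the following hold for every positive integer $d$ and every $f\in\mathcal B_d$.*

(i) $\ c\,\Lambda(f)^c\le\|f\|_{G_d}\le3\Lambda(f)^7$.

(ii) *If $\lambda:=\ln\dfrac{d}{\ln(2\Lambda(f))}$ is at least $68$, then*

$$
e^{-17}\Lambda(f)^{1-34/\lambda}\le\|f\|_{G_d}\le3\Lambda(f)^{1+8/\lambda}.
$$

**Proof.** Write $\Lambda:=\Lambda(f)$. The bound $M_k\ge(d/k)^{k/2}$ shows that for every $\lambda>0$,

$$
k\le de^{-\lambda/2}\quad\Longrightarrow\quad e^{2k}\le M_k^{8/\lambda}. \tag{5}
$$

*Upper bounds.* Let $g$ attain the minimum defining $\Lambda$, and put $k:=\deg g$. Boolean constants have variation $1$. So Theorem 3.1(i) and (1) give

$$
\|f\|_{G_d}\le7^kM_k+2\operatorname{dist}(f,g)\le3\cdot7^k\Lambda.
$$

Since $2^k\le M_k^2\le\Lambda^2$, we have $7^k\le\Lambda^6$. In case (ii), moreover, $k\le3\ln\Lambda\le3de^{-\lambda}$, so (5) gives $7^k\le\Lambda^{8/\lambda}$.

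*Lower bounds.* We first prove that for every $\lambda\ge68$,

$$
\ln(2\|f\|_{G_d})\le de^{-\lambda}\quad\Longrightarrow\quad\|f\|_{G_d}\ge e^{-17}\Lambda^{1-34/\lambda}. \tag{6}
$$

Represent $f$ by a network of weight $V\le2\|f\|_{G_d}$. Then $V\ge1$ and $L=\ln(20V)\le6de^{-\lambda}$. Take $R:=30L$ and $m:=\lceil L\rceil$, so that

$$
\max\{m,L\}\le R\le180\,de^{-\lambda}\le d/100.
$$

Let $Q$ be an uncrowded subcube of dimension $m$. By Propositions 2.1(i) and 2.2(i), every wide unit satisfies

$$
|D_Q\gamma_j|\le(4/30)^{m/2}\le e^{-L}.
$$

By Proposition 2.1(i), the bound $e^{-L}$ also holds for every unit whose core misses $Q$. The remaining units satisfy $|D_Q\gamma_j|\le1$ and have total weight at most $1/20$. Hence $|D_Qf|\le1/10$. Being an integer, $D_Qf$ is zero.

Proposition 5.1 now provides $g\in\mathcal B_d$ of degree $k<L$ with $s:=\operatorname{dist}(f,g)\le(ed/R)^{3R}\le2^{d/4}$. If $s\ge1$, then

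$$
\ln(2s)\le(1+540\lambda)\,de^{-\lambda}\le de^{-\lambda/2}.
$$

So Theorem 4.2 applies to $h:=f-g$, with $\lambda/2$ in place of $\lambda$. It gives

$$
\|f\|_{G_d}\ge e^{-17}s^{1-34/\lambda}.
$$

If $k\ge1$, then Theorem 3.1(ii) applies, because $2^{d/4}\le2^{d-k-1}$. Together with (5), it gives

$$
\|f\|_{G_d}\ge2^{-k}(d/k)^{k/2}\ge(2\sqrt e)^{-k}M_k\ge M_k^{1-8/\lambda}.
$$

These two lower bounds are trivial for $s=0$ and $k=0$, respectively. As $\Lambda\le\max\{M_k,s\}$, they prove (6).

In case (ii), either $\|f\|_{G_d}\ge\Lambda$ or the hypothesis of (6) holds, and the lower bound follows either way. For (i), use (6) with $\lambda=68$. Either $\|f\|_{G_d}\ge e^{-17}\Lambda^{1/2}$, or $2\|f\|_{G_d}\ge\exp(e^{-68}d)$. The choice $g=f$ shows that $\Lambda\le2^{d/2}$, so both alternatives imply (i). □

When $\ln(2\Lambda(f))=o(d)$, we have $\lambda\to\infty$, and both exponents in (ii) tend to $1$. In the polynomial range, the bounds match up to constant factors.

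**Corollary 5.3.** (i) *Fix $k$ and $r$. If $f\in\mathcal B_d$ differs from a Boolean function of degree $k$ at exactly $s\le d^r$ points, then*

$$
\|f\|_{G_d}=\Theta(d^{k/2}+s),
$$

*with constants depending only on $k$ and $r$.*

(ii) *A sequence $f_d\in\mathcal B_d$ has polynomially bounded variation if and only if there is $r$ such that, for all large $d$, the function $f_d$ agrees outside at most $d^r$ points with a Boolean function of at most $r$ variables.*

**Proof.** (i) We may assume that $d$ is large. The upper bound follows from Theorem 3.1(i) and (1). For the lower bound, use Theorem 3.1(ii) and Theorem 4.2 with $\lambda=\frac12\ln d$. For $s\geq1$, this choice gives $s^{-17/\lambda}\ge e^{-34r}$.

(ii) Sufficiency follows from (i). Conversely, Theorem 5.2(i) shows that $\Lambda(f_d)$ is polynomially bounded. Hence $f_d$ differs at polynomially many points from a Boolean function of bounded degree. By a theorem of Nisan and Szegedy [15], a Boolean function of degree $k$ depends on at most $k2^{k-1}$ variables. □

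For a general dictionary, small variation need not give an exact representation with few units. The indicator of a point, for instance, has variation $1$ with respect to the parities $p_S$ but needs all $2^d$ of them. For Boolean functions and Gaussian units, no such gap occurs.

**Corollary 5.4.** *Every $f\in\mathcal B_d$ is represented by a network with at most $(d+2)\Lambda(f)^6$ units and weight at most $6\Lambda(f)^7$. Both numbers are bounded by a fixed polynomial in $d$ and $\|f\|_{G_d}$.*

**Proof.** Let $g$ attain the minimum defining $\Lambda(f)$. If $g$ is nonconstant, Theorem 3.1(i) represents it with at most $\Lambda(f)^6$ units and weight at most $\Lambda(f)^7$. A constant needs one unit of width $d$ centered at $(\frac12,\dots,\frac12)$, with weight $e^{1/4}$.

It remains to represent the indicator of a point $y$ by $d+1$ units with weight at most $2$. Fix distinct $\rho_1,\dots,\rho_d\in(0,1)$. The sum $\sum_{j=0}^dw_j\rho_j^{\|x-y\|^2}$ is this indicator exactly when $\sum_jw_j=1$ and $\sum_jw_j\rho_j^i=0$ for $1\le i\le d$. At $\rho_0=0$, this Vandermonde system is nonsingular and has the solution $(1,0,\dots,0)$. By continuity, its solution has $\ell_1$-norm at most $2$ for small $\rho_0>0$.

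The last assertion follows from Theorem 5.2(i). □

## 6. Uniform approximation

The proof of Theorem 5.2 relies on alternating sums being integers. In this section, we show that a weaker structure theorem holds when the network only approximates $f$. We use the following result of Aaronson et al. [16, Theorem 4], which builds on Huang's theorem [17].

**Theorem 6.1.** *There is a positive integer $C_0$ such that, if $f\in\mathcal B_n$ and a polynomial of degree at most $k$ differs from $f$ by at most $2/3$ on $\{0,1\}^n$, then $\deg f\le C_0k^2$.*

The normalization of the error differs from that in [16]. This affects only $C_0$, since a constant error can be reduced by composition with a fixed univariate polynomial.

**Theorem 6.2.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$ and $f\in\mathcal B_d$. Suppose that a network of weight $V$ differs from $f$ by at most $1/2$ on $\{0,1\}^d$, and put $L:=\ln(20V)$.*

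(i) *If $L^2\le cd$, then there is $g\in\mathcal B_d$ with*

$$
\deg g\le C\Big(\frac{L}{\ln(d/L^2)}\Big)^2\qquad\text{and}\qquad\operatorname{dist}(f,g)\le d^{CL^2}.
$$

(ii) *In all cases, $\|f\|_{G_d}\le d^{CL^2}$.*

**Proof.** (i) By (1), $V\ge1/2$, so $L>2$. Let $\mu_0$ be a sufficiently large absolute constant, and choose $c$ sufficiently small in terms of $\mu_0$. Take any $R$ with $e^{\mu_0}L^2\le R\le d/100$, and put

$$
\mu:=\ln(R/L^2),\qquad k:=\lceil4L/\mu\rceil,\qquad m:=C_0(k-1)^2+1.
$$

Then $m\le C_0k^2\le4C_0L^2\le R$ and $L\le R$.

Let $Q$ be an uncrowded subcube of dimension $m$. Consider a wide unit $e^{-q}$ whose core meets $Q$, where $q(x)=a\|x-u\|^2$. On the cube, $q$ coincides with an affine function. Let $q_0$ be its minimum on $Q$, so that $0\le q_0<L$. The triangle inequality gives $\sqrt q\le\sqrt{q_0}+\sqrt{am}$ on $Q$. As $a\le4L/R$ and $m\le R$, on $Q$ we have

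$$
0\le q-q_0\le2\sqrt{Lam}+am\le8L\sqrt{m/R}\le8\sqrt{C_0}\,k\,e^{-\mu/2}.
$$

Replace $e^{-(q-q_0)}$ by its Taylor polynomial of degree $k-1$ in $q-q_0$. Since $k!\ge(k/e)^k$, the unit changes on $Q$ by at most

$$
\big(8e\sqrt{C_0}\,e^{-\mu/2}\big)^k\le e^{-\mu k/4}\le e^{-L}.
$$

Make this replacement for every wide unit whose core meets $Q$, and delete all other units. A unit whose core misses $Q$ is at most $e^{-L}$ there. The narrow units whose cores meet $Q$ have total weight at most $1/20$. So the network changes on $Q$ by at most $Ve^{-L}+1/20=1/10$.

Thus, on $Q$, the function $f$ is within $3/5$ of a polynomial of degree at most $k-1$. By Theorem 6.1, its restriction to $Q$ has degree less than $m$, that is, $D_Qf=0$. Proposition 5.1 gives $g_R\in\mathcal B_d$ with

$$
\deg g_R\le16C_0L^2/\mu^2,\qquad\operatorname{dist}(f,g_R)\le(ed/R)^{3R}\le2^{d/4}.
$$

Any two of the functions $g_R$ have degree at most $d/100$ and differ at no more than $2^{1+d/4}<2^{99d/100}$ points. Hence they coincide. The choice $R=d/100$ gives the bound on the degree, and $R=e^{\mu_0}L^2$ gives the bound on the distance.

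(ii) If $L^2\le cd$, combine (i) with Theorem 3.1(i) and (1). Otherwise, (1) gives $\|f\|_{G_d}\le2^d\le2^{L^2/c}$. In both cases the claim holds after increasing $C$. □

So a function approximable within $1/2$ with polynomial weight agrees with a Boolean function of boundedly many variables outside $d^{O(\ln^2d)}$ points.

The exponent $2$ of $L$ in (ii) cannot be lowered. Let $f$ be the $\{-1,1\}$-valued conjunction of $n=\lfloor d/2\rfloor$ variables. Every function of degree less than $n$ differs from $f$ at no fewer than $2^{d-n}$ points. Hence $\Lambda(f)\ge2^{n/2}$, and $\|f\|_{G_d}=2^{\Omega(d)}$ by Theorem 5.2. On the other hand, $f$ is uniformly within $1/2$ of a polynomial of degree $O(\sqrt d)$ [15]. This polynomial is a combination of $d^{O(\sqrt d)}$ parities with coefficients at most $3/2$ in absolute value. By (3), it is represented by a network with $L=O(\sqrt d\ln d)$.

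## 7. Discussion

We determined how far the exponential lower bound of [5, Theorem 4.2] extends to spherical Gaussians with unrestricted centers and widths. A sequence of Boolean functions has variation $2^{o(d)}$ exactly when it is obtained from Boolean functions of degree $o(d)$ by changing $2^{o(d)}$ values. Within this range, the degree and the number of changes determine the logarithm of the variation up to a factor $1+o(1)$ and a bounded additive term. We did not optimize the numerical constants, so the lower bounds should be read asymptotically.

The lower bounds also apply to many other radial units. By Schoenberg's theorem [18], a continuous radial function that is positive definite in every dimension and equals $1$ at the origin is a mixture of Gaussians, with the constant function allowed. On the cube, its translates and dilates therefore lie in the closed convex hull of $G_d$. Adding such units, for example Laplace or inverse multiquadric ones, does not decrease any variation.

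Three restrictions cannot simply be removed.

First, the output must be linear. For odd $d$, the function $\sum_i(2x_i-1)$ has variation at most $7d^{3/2}$ and absolute value at least $1$. Its sign, the majority function, has an alternating sum of absolute value $2\binom{d-1}{(d-1)/2}$ over the whole cube. By (2) and Proposition 2.1(i), its variation is exponential.

Second, the shape of the units matters. If each coordinate has its own width, the indicator of any subcube is a limit of single units. The conjunction of Section 6 then has variation at most $3$.

Third, the asymptotic equality of logarithms is limited to the subexponential range. By (1), (2), and Proposition 2.1(i), the $d$-dimensional parity has variation exactly $2^d$, whereas $\Lambda(f)\le2^{d/2}$ for every $f$. We leave open the problem of finding a combinatorial quantity that gives the exact exponent for functions of exponential variation.
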